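\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\logica}{\textsf{LOG}}
\newcommand{\out}{\mathsf{out}}

\title{Enforcing Outcomes in Affine Resource Games\\ with Sealed Bags and Worthless Badges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an individual resource game, agents choose which of their resources to pool, and each wants the pool to prove a formula of a resource-sensitive logic. An authority can redistribute the resources so that a good outcome becomes an equilibrium. But it may be unable to do so without leaving a bad equilibrium in place.

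We let the authority draw the redistribution by lottery, deliver the shares in sealed bags, keep some resources in escrow, and add to the bags some badges that nobody values. It makes no payments and contributes nothing itself. The agents maximize expected payoffs. Their costs are bounded by additive prices at which the target outcome is worth at most $1-\delta$ times the value of a goal. The authority knows the goals and $\delta$, but not the costs.

We prove that, when the logic is affine, a non-empty outcome can be \emph{enforced} if and only if it can be rationally constructed under parsimonious preferences. For every such outcome and every $\eta>0$, we give a lottery whose \emph{unique} equilibrium, obtained by iterated strict dominance, yields the outcome with probability at least $1-\eta$. In particular, in every affine game the authority can satisfy, with that probability, all the agents whose goals are provable from the total stock.

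Counterexamples show that the theorem fails without weakening, without secrecy, without escrow, or without the bound on costs. They also show that the number of badges, which is logarithmic in $1/\eta$, has the optimal dependence on $\eta$.
\end{abstract}

\section{Introduction}

Troquard's individual resource games~\cite{Tr} model agents who own bags of resources and may put some of them on a common table. Resources and goals are formulas of a variant of Linear Logic~\cite{girard}. An agent is satisfied when the contents of the table prove her goal.

The interest of the model for a designer is that an authority can move resources from one bag to another. Two questions are studied in~\cite{Tr}: whether some redistribution makes a given outcome an equilibrium outcome (\emph{rational construction}), and whether some redistribution prevents it from being one (\emph{rational elimination}). Each concerns a single outcome. An authority that wants a good outcome to happen needs more: it must construct that outcome and eliminate all the others at the same time. This can be impossible in very small games.

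\begin{example}\label{ex:intro}
There are two units of a resource $p$ and two units of a resource $q$. Player~1 wants $p\otimes p\otimes q$, and Player~2 wants $p\otimes q\otimes q$. Both are satisfied only if all four units are on the table. Suppose that they are parsimonious: they withhold whatever they do not need to contribute. With all four units on the table, Player~1 would take back a $q$ if she owned one, and Player~2 would take back a $p$. So the authority must give $\{p,p\}$ to Player~1 and $\{q,q\}$ to Player~2. But then it is also an equilibrium for both to contribute nothing.
\end{example}

The closing paragraph of~\cite{Tr} suggests that bad equilibria of this kind might be avoided by gamification, with badges modelled as special tokens. We show that in affine logic badges can remove every bad equilibrium, up to an arbitrarily small probability of failure, even if nobody wants a badge.

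\paragraph{Game theory: sealed redistributions.}
We give the authority the following powers.
\begin{quote}\itshape
The authority announces a lottery and draws from it in secret. Each player receives a sealed bag with some of the resources and some badges. Resources placed in no bag stay in escrow and are of use to nobody. Each player opens her own bag, and then the usual game is played once.
\end{quote}
Badges earn nothing and prove nothing. They only affect what a player believes about the other bags.

Since there is a lottery, the players need payoffs. A goal is worth $1$, and contributions have costs. Parsimonious players put their goal before any saving. Accordingly, we assume that costs are bounded by additive prices at which the whole target outcome is worth at most $1-\delta$. Our main result, Theorem~\ref{thm:main}, then reads as follows.
\begin{quote}\itshape
In affine logic, every outcome that can be rationally constructed under parsimonious preferences can be obtained, with probability arbitrarily close to one, in the only equilibrium of a sealed redistribution. No other non-empty outcome can. One lottery works for all costs that obey the bound.
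\end{quote}

\paragraph{Logic: the role of weakening.}
Private signals are known to select equilibria by contagion~\cite{rubinstein,CvD,FMP,MOT}. The usual argument starts from players for whom the desired action is dominant, and relies on actions being strategic complements. Resource games offer neither. In Example~\ref{ex:intro}, a player who holds her target bag cannot reach her goal alone. A player who holds more will free ride on the other if she can.

The new step is to create the start of the contagion from ownership alone. We show that in every affine game the authority can go from the empty table to any constructible outcome by a short sequence of forced moves, which we call a \emph{ladder} (Lemma~\ref{lem:ladder}). Its steps are hidden in the lottery as rare events. An argument adapted from global games then spreads their effect to the likely events. The ladder depends on weakening, and without weakening the theorem is false.

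\paragraph{Algorithms and complexity.}
The lottery is computed with polynomially many provability tests. For a fixed game and a fixed $\delta$, failure probability $\eta$ takes $O(\log(1/\eta))$ badges per bag. Example~\ref{ex:intro} requires that many.

\paragraph{Outline.}
Section~\ref{sec:logic} recalls what we need from logic. Section~\ref{sec:games} defines the games and the enforcement problem. Section~\ref{sec:affine} proves the main theorem, and Section~\ref{sec:limits} shows that its assumptions are needed. Section~\ref{sec:example} returns to Example~\ref{ex:intro}. Section~\ref{sec:conclusions} compares the results with earlier work.

\section{Resources and Linear Logic}\label{sec:logic}

We fix a variant \logica{} of Linear Logic. For a finite multiset $Y$ of formulas, $Y\vdash\gamma$ means that this sequent is provable in \logica. The logic is \emph{affine} if it has the weakening rule. Our positive results use a single property of affine logics:
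\begin{equation}\label{eq:W}
Y\vdash\gamma \ \text{ and }\ Y\subseteq Y' \quad\text{imply}\quad Y'\vdash\gamma .
\end{equation}
They therefore apply to Affine MLL, to Affine MALL, and to their extensions with quantifiers or exponentials.

The counterexamples use atoms as resources. Let $Y$ be a multiset of atoms. With weakening, $Y$ proves a tensor of atoms iff it includes the multiset of these atoms. This is the fragment Affine MULT of~\cite{Tr}. Without weakening, $Y$ proves a $\oplus$-sum of tensors of atoms iff it equals the multiset of atoms of one of the summands. Both facts follow by inspecting cut-free proofs. We write $p^m$ for the tensor of $m$ copies of $p$.

\section{Individual resource games and sealed redistributions}\label{sec:games}

We first recall the definitions of~\cite{Tr}. An \emph{individual resource game} has players $N=\{1,\dots,n\}$, goal formulas $\gamma_i$, and finite multisets of formulas $\epsilon_i$ as endowments. We call $R=\biguplus_i\epsilon_i$ its \emph{stock}. Player~$i$ chooses a contribution $C_i\subseteq\epsilon_i$. The \emph{outcome} is $\out=\biguplus_i C_i$, and it \emph{satisfies} $i$ if $\out\vdash\gamma_i$. As in~\cite{Tr}, each goal is tested separately against the whole outcome.

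A \emph{dichotomous} player only prefers being satisfied to not being satisfied. A \emph{parsimonious} player also prefers, between two profiles that are alike in this respect, one in which her contribution is a proper sub-multiset of her contribution in the other. A \emph{redistribution} is any family of endowments with the same stock. We call $X\subseteq R$ \emph{constructible} if, after some redistribution, it is the outcome of a pure Nash equilibrium under parsimonious preferences.

\begin{definition}
A \emph{scheme} is a finitely supported probability distribution on \emph{states} $((B_1,t_1),\dots,(B_n,t_n))$, where $\biguplus_i B_i\subseteq R$ and $t_i\in\mathbb N$. Player~$i$ knows the scheme and observes only her \emph{type} $(B_i,t_i)$, which consists of her bag and her number of badges. She then contributes some $C_i\subseteq B_i$. The scheme is \emph{without escrow} if $\biguplus_i B_i=R$ in every state of its support.
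\end{definition}

The players keep their badges. If badges were copies of a fresh atom, contributing them would make no difference in affine logic. An ordinary redistribution is a scheme with one state and without escrow.

The payoff of Player~$i$ is $1-c_i(C_i)$ if she is satisfied and $-c_i(C_i)$ otherwise, where $c_i\geq0$ and $c_i(\emptyset)=0$. A strategy assigns a possibly mixed contribution to each type of positive probability. An \emph{equilibrium} of a scheme is a Bayesian Nash equilibrium: every type maximizes her conditional expected payoff. The game is finite, so an equilibrium exists~\cite{nash}.

\begin{definition}
Let $0<\delta<1$. The costs are \emph{$\delta$-affordable for $X$} if there is a non-negative price $\pi$ on formulas, extended additively to multisets, such that
\[
\pi(X)\leq 1-\delta \qquad\text{and}\qquad c_i(C)\leq\pi(C)\quad\text{for all } i\in N \text{ and } C\subseteq X .
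\]
\end{definition}

Zero costs are affordable, and they represent dichotomous preferences. For parsimonious preferences, let $c$ be a positive additive cost, and let Player~$i$ value her goal at $v_i>c(R)$. The normalized costs $c_i=c/v_i$ are then $\delta$-affordable for every outcome, with $\delta=1-c(R)/\min_i v_i$. In general the $c_i$ need not be additive.

\begin{definition}
An outcome $X\subseteq R$ is \emph{enforceable} if for all $\delta,\eta\in(0,1)$ there is a scheme such that, for all costs that are $\delta$-affordable for $X$, every equilibrium has outcome $X$ with probability at least $1-\eta$.
\end{definition}

\noindent\begin{minipage}{\linewidth}
\medskip\hrule height 1pt\smallskip
\textsf{RATIONAL ENFORCEMENT}
\smallskip\hrule
\begin{description}
\item[(in)] An individual resource game with stock $R$, and $X\subseteq R$.
\item[(out)] Is $X$ enforceable?
\end{description}
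\hrule\medskip
\end{minipage}

The empty outcome is always enforceable, by keeping everything in escrow. For the other outcomes, the answer depends on the following notion. A formula $A\in X$ is \emph{critical for $i$ in $X$} if $X\vdash\gamma_i$ and $X\setminus\{A\}\nvdash\gamma_i$, where one copy of $A$ is removed. We call $X$ \emph{irredundant} if each of its members is critical in $X$ for some player.

\section{Enforcement in affine logic}\label{sec:affine}

Throughout this section \logica{} is affine.

\begin{theorem}\label{thm:main}
Let \logica{} be affine. For every game and every non-empty $X\subseteq R$, the following are equivalent:
\begin{enumerate}
\item $X$ is constructible;
\item $X$ is irredundant;
\item $X$ is enforceable.
\end{enumerate}
When they hold, for all $\delta,\eta\in(0,1)$ there is a scheme with the following properties.
\begin{itemize}
\item For all costs that are $\delta$-affordable for $X$, the only strategy profile that survives iterated elimination of strictly dominated actions is the one in which every type contributes her whole bag.
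\item With probability at least $1-\eta$, the bags are those of one fixed partition of $X$.
\item Every bag comes with $O\big(n\delta^{-2}(|X|\log(2/\delta)+\log(2n/\eta))\big)$ badges.
\end{itemize}
\end{theorem}

The scheme keeps $R\setminus X$ in escrow in every state. If $X=R$, it uses escrow only with probability at most $\eta$.

\subsection{Construction}

We begin with the easy implications.

\begin{lemma}\label{lem:easy}
A non-empty outcome is constructible iff it is irredundant. Every enforceable outcome is irredundant.
\end{lemma}
\begin{proof}
In a parsimonious equilibrium with outcome $X$, a player who contributes is satisfied, since otherwise she would prefer to contribute nothing. Each formula that she contributes is critical for her, since otherwise she would withdraw it. So $X$ is irredundant.

Conversely, let $X\neq\emptyset$ be irredundant. Give each member of $X$ to a player for whom it is critical, and give $R\setminus X$ to one of these players. Let everybody contribute her part of $X$. Unsatisfied players own nothing. A satisfied player can only gain by withdrawing part of her contribution, and by~\eqref{eq:W} she would then lose her goal. So $X$ is constructible.

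Finally, let $X$ be enforceable, and suppose that $A\in X$ is critical for nobody. Let every resource cost $c=1/(2|R|)$, which is $\frac12$-affordable. Take an equilibrium of a scheme that yields $X$ with probability at least $1-\eta$. Player~$i$ could withhold one copy of $A$ whenever $A\in C_i$. She would save $c\Pr(A\in C_i)$, and she could lose her goal only in the event $\out\neq X$. Hence $c\Pr(A\in C_i)\leq\eta$. Summing over the players gives $c(1-\eta)\leq n\eta$, which is false for small $\eta$.
\end{proof}

It remains to build a scheme for a non-empty irredundant $X$. We fix such an $X$, and regard its occurrences of formulas as distinct elements.

\subsection{Ladders}

We say that $B$ is a \emph{minimal completion of $Y$ for $i$} if $Y\uplus B\vdash\gamma_i$, and $Y\uplus C\nvdash\gamma_i$ for every $C\subsetneq B$. For a tuple of bags $(B_1,\dots,B_n)$, we write $B_{-i}=\biguplus_{j\neq i}B_j$.

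\begin{lemma}[Ladder]\label{lem:ladder}
There are $L\leq2|X|$, players $i_1,\dots,i_L$, and tuples $B^0,\dots,B^L$ of pairwise disjoint subsets of $X$ such that:
\begin{enumerate}
\item $B^0=(\emptyset,\dots,\emptyset)$, and $B^\ell_j=B^{\ell-1}_j$ for $j\neq i_\ell$;
\item $B^\ell_{i_\ell}$ is a minimal completion of $B^\ell_{-i_\ell}$ for $i_\ell$, for $1\leq\ell\leq L$;
\item $B^L=(K_1,\dots,K_n)$ partitions $X$, and every element of $K_i$ is critical for $i$ in $X$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{Building a ladder for an irredundant outcome $X$}\label{alg:ladder}
\begin{algorithmic}[1]
\State $B_j\gets\emptyset$ for every $j\in N$
\Loop
\If{some $A\in X$ is in no bag}
\State let $i$ be a player for whom $A$ is critical in $X$ \Comment{filling move}
\ElsIf{some bag $B_j$ has an element that is not critical for $j$ in $X$}
\State $i\gets j$ \Comment{releasing move}
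\Else
\State \textbf{stop}
\EndIf
\State $B_i\gets$ a minimal completion of $B_{-i}$ for $i$ included in $X\setminus B_{-i}$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}
Run Algorithm~\ref{alg:ladder}, and record the player who moves and the bags after each move. Every mover $i$ has $X\vdash\gamma_i$. In a filling move, this is because some element is critical for her. In a releasing move her bag is not empty, so she has made a filling move before. Thus $X\setminus B_{-i}$ completes $B_{-i}$, and it includes a minimal completion. Items 1 and 2 hold by construction, and item 3 holds if the algorithm stops.

Let $\Phi$ count the elements of $X$ that are held by a player for whom they are critical in $X$. By~\eqref{eq:W}, every subset of $X$ that proves $\gamma_i$ contains all the elements that are critical for $i$ in $X$. So the new bag of a mover $i$ contains all such elements outside $B_{-i}$. It follows that no move decreases $\Phi$, and that a filling move increases it. There are therefore at most $|X|$ filling moves.

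Before a releasing move, $X\setminus B_{-i}$ is the current bag of $i$. This bag is not a minimal completion, because it has an element $A$ with $X\setminus\{A\}\vdash\gamma_i$. The new bag is thus strictly smaller, and the next move is a filling move. Hence the algorithm stops after at most $2|X|$ moves.
\end{proof}

\subsection{The scheme}

Fix a ladder and $\delta,\eta\in(0,1)$. Put
\[
M=\lceil 2n/\delta\rceil,\qquad \lambda=1+\frac{\delta}{2M},\qquad \rho=\frac2\delta,\qquad T=\Big\lceil\log_\lambda\frac{2M\rho^L}{\eta}\Big\rceil .
\]
We have $\lambda^M\leq e^{\delta/2}<2$. Since $\lambda^{-1}\geq1-\delta/(2M)$, we also have $\lambda^{-M}\geq1-\delta/2$.

Let $m_j(\ell)$ be the last step $k\leq\ell$ with $i_k=j$, or $0$ if there is none. The scheme makes one of the following draws, with probability proportional to its weight.

\begin{description}
\item[Ladder draws.] There is one for each $\ell\in\{1,\dots,L\}$, of weight
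\[
w_\ell=2M(\rho^{L-\ell+1}-\rho^{L-\ell}).
\]
Player~$j$ receives the bag $B_j^\ell$ and $m_j(\ell)$ badges.
\item[Target draws.] There is one for each $\theta\in\{1,\dots,T\}$ and each $u\in\{0,\dots,M-1\}^n$, of weight $\lambda^\theta/M^n$. We call $h_j=\theta-u_j$ the \emph{level} of Player~$j$. She receives the bag $K_j$. She receives $L+h_j$ badges if $h_j\geq1$, and $m_j(L)$ badges if $h_j\leq0$.
\end{description}

For each player, the number of badges determines the bag. With no badge, the bag is empty. With $\ell\in\{1,\dots,L\}$ badges, the player is $i_\ell$ and her bag is $B^\ell_{i_\ell}$. With more badges, Player~$j$ has the bag $K_j$. A player of level at most $0$ has the same type as in the last ladder draw. This is what links the two kinds of draws.

\begin{lemma}\label{lem:size}
The probability of a ladder draw is at most $\eta$. The number of badges obeys the bound of Theorem~\ref{thm:main}.
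\end{lemma}
\begin{proof}
The ladder draws have total weight $2M(\rho^L-1)\leq\eta\lambda^T$, and the target draws with $\theta=T$ alone have weight $\lambda^T$. A bag comes with at most $L+T$ badges. The bound follows from $L\leq2|X|$, $M\leq3n/\delta$ and $\ln\lambda\geq\delta/(4M)$.
\end{proof}

\subsection{Elimination}

Fix costs that are $\delta$-affordable for $X$, with price $\pi$. The \emph{committed} types form the least set closed under the following rule. A type is committed if contributing her whole bag is strictly better than any other contribution, whenever the committed types of the other players contribute their whole bags, and whatever their remaining types do. In particular, a type with an empty bag is committed.

By induction, iterated strict dominance leaves a committed type with one action, which she must play in every equilibrium. We show that all types are committed.

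Let $\tau$ be a type of Player~$i$, with bag $B$. Call a state in which $i$ has type $\tau$ \emph{decisive} if the types of all other players are committed and $B$ is a minimal completion of $B_{-i}$ for $i$.

\begin{lemma}\label{lem:decisive}
If $\Pr(\text{decisive}\mid\tau)>\pi(B)$, then $\tau$ is committed.
\end{lemma}
\begin{proof}
Compare $B$ with any $C\subsetneq B$. In a decisive state, contributing $B$ satisfies $i$ and contributing $C$ does not. In any other state, by~\eqref{eq:W}, $B$ satisfies her whenever $C$ does. The expected advantage of $B$ is therefore at least
\[
\Pr(\text{decisive}\mid\tau)-c_i(B)+c_i(C)\ \geq\ \Pr(\text{decisive}\mid\tau)-\pi(B)\ >\ 0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low}
Every type with at most $L$ badges is committed.
\end{lemma}
\begin{proof}
We use induction on the number $\ell$ of badges. For $\ell=0$ the bag is empty. Let $\tau$ be the type of $i_\ell$ with $\ell\geq1$ badges. In the $\ell$-th ladder draw, all other players have fewer than $\ell$ badges, so they are committed. By Lemma~\ref{lem:ladder}(2), this draw is decisive for $\tau$.

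The type $\tau$ can occur only in the ladder draws $k\geq\ell$ and in target draws where her level is at most $0$. The latter have $\theta<M$, so their total weight is less than $M\lambda^M<2M$. Therefore
\[
\Pr(\text{decisive}\mid\tau)\ \geq\ \frac{w_\ell}{\sum_{k\geq\ell}w_k+2M}\ =\ \frac{w_\ell}{2M\rho^{L-\ell+1}}\ =\ 1-\frac\delta2\ >\ \pi(X).
\]
Her bag is included in $X$, so Lemma~\ref{lem:decisive} applies.
\end{proof}

The next proof is a finite form of the potential argument for global games~\cite{FMP}. Its point is that the authority need not know in which order the players will become committed.

\begin{lemma}\label{lem:high}
Every type is committed.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:low}, the types of level at most $0$ are committed. Let $z_j\in\{0,\dots,T\}$ be the largest number such that all types of $j$ of level at most $z_j$ are committed. Suppose that $I=\{j\mid z_j<T\}$ is not empty. For $i\in I$, let $\tau_i$ be her type of level $z_i+1$, which is not committed. Then $K_i\neq\emptyset$. By Lemma~\ref{lem:ladder}(3) and~\eqref{eq:W}, $K_i$ is a minimal completion of $K_{-i}$ for $i$.

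Let $U$ be uniform on $\{0,\dots,M-1\}$. For $i\in I$ and every integer $\theta$, define
\[
a_i(\theta)=\Pr(\theta-U\leq z_i),\qquad g_i(\theta)=\prod_{j\in I\setminus\{i\}}a_j(\theta),\qquad q_i=\frac1M\sum_{\theta=z_i+1}^{z_i+M}g_i(\theta).
\]
The functions $a_i$ and $g_i$ are non-increasing, with values in $[0,1]$.

The type $\tau_i$ occurs only in target draws. Given $\tau_i$, the value of $\theta$ ranges over the window $\{z_i+1,\dots,\min(z_i+M,T)\}$, with probabilities proportional to $\lambda^\theta$. Given $\theta$ as well, the other levels are independent, and the state is decisive with probability at least $g_i(\theta)$. The weights in the window differ by a factor of at most $\lambda^M$. Moreover, cutting the window at $T$ cannot lower the plain average of the non-increasing function $g_i$. Hence
\begin{equation}\label{eq:belief}
\Pr(\text{decisive}\mid\tau_i)\ \geq\ \lambda^{-M}q_i .
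\end{equation}

Now let $F(\theta)=\prod_{i\in I}a_i(\theta)$. It equals $1$ for $\theta\leq0$, and $0$ for large $\theta$. Changing its factors one at a time gives
\[
F(\theta-1)-F(\theta)\ \leq\ \sum_{i\in I}\big(a_i(\theta-1)-a_i(\theta)\big)\,g_i(\theta-1).
\]
The difference $a_i(\theta-1)-a_i(\theta)$ is $1/M$ if $z_i+1\leq\theta\leq z_i+M$, and $0$ otherwise. Summing over $\theta$, we obtain
\[
1\ \leq\ \sum_{i\in I}\frac1M\sum_{\theta=z_i+1}^{z_i+M}g_i(\theta-1)
\ =\ \sum_{i\in I}\Big(q_i+\frac{g_i(z_i)-g_i(z_i+M)}{M}\Big)
\ \leq\ \sum_{i\in I}q_i+\frac\delta2 .
\]
Together with~\eqref{eq:belief}, and since the $K_i$ are disjoint subsets of $X$, this yields
\[
\sum_{i\in I}\Pr(\text{decisive}\mid\tau_i)\ \geq\ \Big(1-\frac\delta2\Big)^2\ >\ 1-\delta\ \geq\ \sum_{i\in I}\pi(K_i).
\]
So Lemma~\ref{lem:decisive} applies to some $\tau_i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
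Lemma~\ref{lem:easy} shows that (1) and (2) are equivalent and that (3) implies (2). Assume (2). The scheme above does not depend on the costs. By Lemma~\ref{lem:high}, full contribution is the only profile that survives iterated strict dominance, so it is the unique equilibrium. In every target draw the bags are $K_1,\dots,K_n$ and the outcome is $X$. Lemma~\ref{lem:size} gives the remaining claims.
\end{proof}

\subsection{Algorithms}

\begin{corollary}\label{cor:all}
Let \logica{} be affine, let $S=\{i\in N\mid R\vdash\gamma_i\}$, and let $\delta,\eta\in(0,1)$. There is a scheme that, for all costs that are $\delta$-affordable for $R$, has a unique equilibrium, in which all players of $S$ are satisfied together with probability at least $1-\eta$. It can be determined with $O(n(|R|+1)+|R|^2)$ provability tests.
\end{corollary}
\begin{proof}
Compute $S$. Then delete elements from $R$ one by one as long as all players of $S$ remain satisfied. By~\eqref{eq:W}, one pass gives a minimal such multiset $X$. If $X$ is empty, hand out empty bags. Otherwise $X$ is irredundant, and Theorem~\ref{thm:main} applies. Finding the critical elements takes $O(n|X|)$ tests. Each of the at most $2|X|$ minimal completions in Algorithm~\ref{alg:ladder} takes at most $|X|$ tests. The rest of the scheme requires none.
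\end{proof}

No outcome satisfies a player outside $S$, so this is the best possible set of players. If the authority knows a common positive additive cost, it can choose for $X$ a cheapest multiset that satisfies $S$.

Irredundancy can be checked with $n(|X|+1)$ non-adaptive provability tests. With the bounds on provability collected in~\cite{Tr}, \textsf{RATIONAL ENFORCEMENT} is thus in $\mathsf{PTIME}$ for Affine MULT, in $\mathsf{P^{NP||}}$ for Affine MLL, and in $\mathsf{PSPACE}$ for Affine MALL.

The scheme also works beyond single goals. Suppose that Player~$i$ has payoff $v_i(\out)-c_i(C_i)$, where $v_i$ is any non-decreasing integer-valued function on multisets. Suppose that removing any element from $X$ lowers some $v_i$. Then Lemmas~\ref{lem:ladder}--\ref{lem:high} hold with ``$v_i(Y)\geq v_i(X)$'' in place of ``$Y\vdash\gamma_i$''. Indeed, in Lemma~\ref{lem:decisive} the whole bag gains at least $1$ in value in decisive states, and at least $0$ in the others. So $X$ is enforceable in these discrete public good games too.

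\section{Limits of enforcement}\label{sec:limits}

For $n,m\geq2$, let $G_{n,m}$ be the Affine MULT game whose stock consists of $m$ copies of each of the atoms $p_1,\dots,p_n$, and whose goals are
\[
\gamma_i=p_i^{\,m}\otimes\bigotimes_{j\neq i}p_j^{\,m-1}.
\]
The stock is irredundant and satisfies everybody. Example~\ref{ex:intro} is $G_{2,2}$.

\subsection{Escrow}

Corollary~\ref{cor:all} satisfies all $n$ players of $G_{n,m}$, and it uses escrow only with probability $\eta$. This small probability cannot be dispensed with.

\begin{proposition}\label{prop:escrow}
In $G_{n,n+1}$ with zero costs, every scheme without escrow has an equilibrium in which at most one player is satisfied in every state.
\end{proposition}
\begin{proof}
Call a bag \emph{small} if it has at most one copy of each atom, and \emph{large} if it has at least two copies of each atom. Let Player~$i$ ignore her badges and play as follows. She contributes all of a small bag. She contributes all of a large bag except one copy of each $p_j$ with $j\neq i$. She contributes nothing from any other bag.

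Consider a state and a player $i$. If all other bags are small, then her bag is large, because there is no escrow. The outcome then consists of exactly the atoms of $\gamma_i$, and she is satisfied. Otherwise some other player has a bag that is not small. If that bag is large, its owner withholds a copy of $p_i$. If it is not large, its owner withholds at least two copies of some atom. In both cases $i$ is unsatisfied whatever she does.

So every player plays a best response in every state. A player is satisfied only if hers is the only bag that is not small.
\end{proof}

\subsection{Secrecy, badges, and costs}

The iterated deletion in the next proof, and the counting in its last part, follow the critical path argument of Kajii and Morris~\cite{KM}.

\begin{proposition}\label{prop:lower}
In $G_{2,2}$, let every resource cost $c\in(0,\frac12)$ to either player. Suppose that every equilibrium of some scheme satisfies both players with probability at least $1-\eta$.
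\begin{enumerate}
\item If each player's type determines both bags, then $\eta\geq c/4$.
\item If no bag comes with more than $D$ badges, then $\eta\geq\frac c4(2c)^{2D+2}$.
\item If $c>\frac14$, then $\eta\geq\frac{4c-1}{4c+5}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $p,q$ for the atoms, and let $K_1=\{p,p\}$ and $K_2=\{q,q\}$. Both players are satisfied iff $\out=R$. Let $E_0$ be the event that the bags are $K_1$ and $K_2$.

Take any equilibrium. Player~1 could withhold one $q$ whenever she contributes some. This does not cost her the goal when $\out=R$, so $c\Pr(q\in C_1)\leq\eta$. Likewise $c\Pr(p\in C_2)\leq\eta$. If $\out=R$, $q\notin C_1$ and $p\notin C_2$, then $E_0$ holds. Hence
\[
\Pr(\neg E_0)\ \leq\ \eta+2\eta/c\ \leq\ \beta,\qquad\text{where }\beta=3\eta/c .
\]

Put $\kappa=2c$. Start with the set $Z$ of all types of Player~1 with bag $K_1$ and all types of Player~2 with bag $K_2$. Let $E_k$ be the event that both players' types are in $Z$ after $k$ deletions. At step $k$, delete from $Z$ some type $\tau_k$ with $\Pr(\neg E_{k-1}\mid\tau_k)>\kappa$, if there is one. Let $E$ be the final event.

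Force the types remaining in $Z$ to contribute nothing, and take an equilibrium of this restricted game. A type in $Z$ can be satisfied only if she contributes both her resources, at cost $\kappa$, and $E$ fails. Given her type, $E$ fails with probability at most $\kappa$. So she has no profitable deviation, and we have an equilibrium of the scheme. Its outcome on $E$ is empty. Therefore
\begin{equation}\label{eq:E}
1-\eta\ \leq\ \Pr(\neg E).
\end{equation}

(1) Delete first the types who know that $E_0$ fails. This leaves the event unchanged, and no further deletion is possible. So $E=E_0$, and~\eqref{eq:E} gives $1-\eta\leq3\eta/c$. Hence $\eta\geq c/4$.

(2) By the choice of $\tau_k$, we have $\Pr(\tau_k\wedge E_{k-1})\leq(1/\kappa-1)\Pr(\tau_k\wedge\neg E_{k-1})$. Thus $\Pr(\neg E_k)\leq\Pr(\neg E_{k-1})/\kappa$. There are at most $2D+2$ deletions, so~\eqref{eq:E} gives $1-\eta\leq(3\eta/c)\,\kappa^{-2D-2}$. The claim follows.

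(3) We have $\frac12<\kappa<1$, and
\[
\sum_k\big(\Pr(\tau_k\wedge\neg E_{k-1})-\kappa\Pr(\tau_k)\big)\ \geq\ 0 .
\]
We compute the coefficient of the probability of each state in this sum. For a state in $E$ it is $0$. For a state in $E_0\setminus E$, it is $-\kappa$ if one of its types is deleted and $1-2\kappa$ if both are, so it is at most $1-2\kappa$. A state outside $E_0$ has at most one type in the initial set $Z$, so its coefficient is at most $1-\kappa$. Hence $(2\kappa-1)\Pr(E_0\setminus E)\leq(1-\kappa)\beta$, and
\[
\Pr(\neg E)\ \leq\ \frac{\kappa\beta}{2\kappa-1}\ =\ \frac{6\eta}{4c-1}.
\]
We conclude with~\eqref{eq:E}.
\end{proof}

Item 1 covers all public lotteries. It also covers all schemes without escrow, since there are only two players. Item 2 shows that $\eta=0$ is impossible, and that $\Omega(\log(1/\eta))$ badges are needed for the affordable cost $c=1/8$.

Item 3 shows that the threshold $1$ for the price of the outcome cannot be raised. If $\frac14<c<\frac13$, each player would gladly pay for her goal alone, and full contribution of $K_1$ and $K_2$ is a strict equilibrium. Yet the failure probability is bounded away from $0$. For $c<\frac14$, Theorem~\ref{thm:main} makes it arbitrarily small.

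\subsection{Linear vs.\ affine reasoning}

\begin{proposition}\label{prop:linear}
In MALL without weakening, there is a two-player game in which the only outcome that satisfies both players is constructible but not enforceable.
\end{proposition}
\begin{proof}
Let $R=\{p,p',q,q'\}$ and $W=p\otimes p'\otimes q\otimes q'$. The goals are
\[
\gamma_1=W\oplus(p\otimes q)\oplus(p'\otimes q'),\qquad
\gamma_2=W\oplus(p\otimes q')\oplus(p'\otimes q).
\]
The outcomes that satisfy the two players form the families
\[
\mathcal F_1=\{R,\{p,q\},\{p',q'\}\},\qquad \mathcal F_2=\{R,\{p,q'\},\{p',q\}\}.
\]
Only $R$ is in both. It is constructible: give $\{p,p'\}$ to Player~1 and $\{q,q'\}$ to Player~2.

Let every resource cost $c=1/8$, and take any scheme. Call a set \emph{balanced} if it has as many elements from $\{p,p'\}$ as from $\{q,q'\}$. Restrict the players to balanced contributions, and take an equilibrium of the restricted game. An unbalanced deviation gives an unbalanced outcome, which satisfies nobody, so it is worse than contributing nothing. We thus have an equilibrium of the scheme.

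Let $\eta=\Pr(\out\neq R)$ in this equilibrium. Player~1 could replace the contribution $R$ by $\{p,q\}$, and the contributions $\{p,q\}$ and $\{p',q'\}$ by $\emptyset$. She would save $2c$ whenever $C_1\in\mathcal F_1$, and she would remain satisfied whenever the original outcome is $R$. So $2c\Pr(C_1\in\mathcal F_1)\leq\eta$. The same holds for Player~2 and $\mathcal F_2$.

Every partition of $R$ into balanced sets $C_1,C_2$ has $C_1\in\mathcal F_1$ or $C_2\in\mathcal F_2$. Hence $2c(1-\eta)\leq2\eta$, that is, $\eta\geq1/9$.
\end{proof}

\section{Example}\label{sec:example}

We return to Example~\ref{ex:intro}, with $X=R$. The copies of $p$ are critical for Player~1 only, and the copies of $q$ for Player~2 only. Table~\ref{tab:ladder} shows a run of Algorithm~\ref{alg:ladder}.

\begin{table}[ht]
\centering
\begin{tabular}{cllll}\toprule
step & move & Player 1 & Player 2 & escrow\\\midrule
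1 & 1 fills & $\{p,p,q\}$, 1 badge & $\emptyset$, no badge & $\{q\}$\\
2 & 2 fills & $\{p,p,q\}$, 1 badge & $\{q\}$, 2 badges & $\emptyset$\\
3 & 1 releases & $\{p,p\}$, 3 badges & $\{q\}$, 2 badges & $\{q\}$\\
4 & 2 fills & $\{p,p\}$, 3 badges & $\{q,q\}$, 4 badges & $\emptyset$\\\bottomrule
\end{tabular}
\caption{\label{tab:ladder}The ladder draws for Example~\ref{ex:intro}. Each row is much less likely than the row above it.}
\end{table}

With one badge, Player~1 is nearly sure that the last $q$ is in escrow. She cannot free ride, and she contributes her three resources. With two badges, Player~2 is nearly sure that she faces this type, so her single $q$ is worth contributing. With three badges, Player~1 expects that $q$ and contributes $\{p,p\}$. With four badges, Player~2 expects these and contributes $\{q,q\}$.

The last two types hold exactly the target bags. Lemma~\ref{lem:high} carries their commitment to all higher numbers of badges. With probability at least $1-\eta$, the players receive $\{p,p\}$ and $\{q,q\}$, just as in Example~\ref{ex:intro}. But contributing nothing is no longer an equilibrium.

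\section{Conclusions}\label{sec:conclusions}

In affine resource games with affordable costs, an authority that can use escrow, sealed bags and badges does not have to choose between constructing a good equilibrium and eliminating the bad ones. It can enforce every outcome that it can construct.

\paragraph{Summary of the results.}
Table~\ref{tab:summary} lists the guarantee and what can happen when one of its ingredients is removed. The negative entries are about the specific games of Section~\ref{sec:limits}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}\toprule
setting & guarantee in the worst equilibrium & \\\midrule
all assumptions & failure probability at most any $\eta>0$ & Thm.~\ref{thm:main}\\
no escrow, zero costs & at most one of $n$ players satisfied & Prop.~\ref{prop:escrow}\\
public bags & failure probability bounded away from $0$ & Prop.~\ref{prop:lower}(1)\\
at most $D$ badges & failure probability at least $2^{-O(D+1)}$ & Prop.~\ref{prop:lower}(2)\\
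outcome priced above $1$ & failure probability bounded away from $0$ & Prop.~\ref{prop:lower}(3)\\
no weakening & failure probability at least $1/9$ & Prop.~\ref{prop:linear}\\\bottomrule
\end{tabular}
\caption{\label{tab:summary}Enforcement and its limits.}
\end{table}

\paragraph{Comparison with the related literature.}
Rational construction and elimination by redistribution were studied for electric Boolean games in~\cite{HTW} and for resource games in~\cite{Tr}. Those works ask how hard it is to decide whether a suitable public redistribution exists. Theorem~\ref{thm:main} gives the authority more instruments and obtains a guarantee that holds in every affine game. Boolean games have also been steered by taxes~\cite{WEKL} and by announcements about variables of the environment~\cite{GKWZ}. Our authority changes no payoff function, and the only uncertainty is the one that it creates about ownership. The later work~\cite{Tr24} studies existence and verification of equilibria under resource contention, and does not address mechanisms.

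The use of higher-order uncertainty is borrowed from economics. Contagion goes back to Rubinstein~\cite{rubinstein} and to Carlsson and van Damme~\cite{CvD}. The selection of potential maximizers in global games, on which Lemma~\ref{lem:high} is modelled, is due to Frankel, Morris and Pauzner~\cite{FMP}. Making each step of a chain of best responses much rarer than the previous one, as in Lemma~\ref{lem:low}, is a standard device of this literature; see Weinstein and Yildiz~\cite{WY} and Penta~\cite{penta}, who traces such chains back to dominant actions. Asking for iterated strict dominance at the price of a small probability of failure follows Abreu and Matsushima~\cite{AM}. They design the game form, whereas we keep the contribution game.

The closest design results are those of Halac, Lipnowski and Rappoport~\cite{HLR} and of Morris, Oyama and Takahashi~\cite{MOT}. The former obtain a unique equilibrium with privately offered bonuses. The latter characterize what information design can implement in binary-action supermodular games with a dominance state. We have no bonuses and are given no dominance state, and resource games are in general neither binary nor supermodular. What is new here is that ownership alone supplies the required chain in every affine game, and the resulting equivalence between construction and enforcement.

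\paragraph{Perspectives.}
Several questions remain. Escrow is necessary with zero costs for any number of players, and with positive costs for two players. We do not know whether three or more players with positive costs can do without it. Our bound on the number of badges is tight in $\eta$, but we have no matching bound in $n$ and $\delta$. We also have no characterization of enforceable outcomes without weakening, or under the contention-averse preferences of~\cite{Tr24}, where~\eqref{eq:W} has no counterpart. Finally, the scheme assumes that the players do not show their bags to each other. It would be useful to know how much communication it can tolerate.

\end{document}
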